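\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Primitive Conditions for Recovering Consumer Types\\ from the Revealed-Preference Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seror (2026) shows that spectral clustering of a revealed-preference co-typing kernel misclassifies a vanishing share of consumers, assuming that the kernel approximates a type-level oracle with full contrast rank. We prove recovery from primitives. The population has finitely many exactly optimising types with positive shares and distinct demands, and budgets are drawn independently from a common density. We introduce a screened partition rule, which coincides with Seror's sequential rule when there are two goods. For any number of goods and any fixed number $N$ of sampled choices per consumer, eigenvalue-weighted spectral clustering of its kernel recovers every type label with high probability, once the panel length and the number of draws exceed a multiple of the logarithm of the population size. This order of panel length is necessary if two types choose alike with positive probability. In large populations the contrast-rank condition holds for this rule whenever there are fewer than $2^{N+1}$ types. It can fail for every rule with $2^{N+1}$ types, and recovery does not require it. If demands differ almost everywhere, the Houtman--Maks rule has vanishing error with two observations per consumer and one draw.
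\end{abstract}

\section{Introduction}

Revealed preference can measure similarity between consumers without a functional form. Seror (2026) samples $N$ choices from each consumer, divides the population into blocks that satisfy the Generalised Axiom of Revealed Preference (GARP), and records over many draws how often two consumers share a block. Theorem~4 of that paper shows that spectral clustering of the resulting kernel recovers finitely many latent types with a vanishing error rate. It makes two assumptions: the kernel is close to an oracle that depends only on types, and the oracle is positive definite on contrasts between types. Both concern the output of the algorithm. As Seror points out, the theorem does not derive recovery from preferences and budgets.

The obstacle is that $N$ stays fixed while the population grows. A block admits consumers of the wrong type whenever their few sampled choices happen to fit, and each of them can then exclude consumers of the right type. It is not evident that any block retains a positive share of the population, or that its composition reflects preferences.

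We overcome this obstacle for $K$ exactly optimising types with positive shares. Each of $n$ consumers faces $m$ budgets, all drawn independently from one distribution, and the kernel averages $T$ draws. For every rule that treats consumers symmetrically, each off-diagonal entry lies within $O_p(m^{-1/2}+T^{-1/2})$ of a type-level value, whatever the population size. This replaces the oracle assumption.

Our main result, Theorem~\ref{thm:main}, also removes the rank assumption. It requires that budgets have a density and that any two types choose differently with positive probability. It concerns a screened rule that resolves direct conflicts before longer cycles. With two goods this is exactly Seror's sequential rule. For any number of goods and any $N\ge1$, the expected error rate of eigenvalue-weighted spectral clustering in a large population is at most $3e^{-c\min(m,T)}$. Recovery is therefore exact with high probability once $m$ and $T$ exceed a multiple of $\log n$. If two types choose alike with positive probability, no method can do with a panel of smaller order. We also characterise the contrast-rank condition in terms of demands. For the screened rule it holds in large populations whenever $K<2^{N+1}$, and this threshold is sharp.

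Theorem~\ref{thm:rules} treats Seror's own two rules with any number of goods. If budgets have a density and demands differ almost everywhere, the Houtman--Maks rule has vanishing error already with $m=N=2$ and $T=1$. With analytic demands and a regular density on a box of budgets, it recovers every label from a panel of bounded length. The sequential rule is covered in that analytic setting for large enough $N$, under sampling without replacement or with polynomially long panels. It is also covered on finite sets of budgets at which the types jointly violate GARP. Its behaviour in the remaining cases with three or more goods is left open.

The partition approach to heterogeneity is developed by Crawford and Pendakur (2013) and, through pairwise comparisons, by Castillo and Freer (2018). Other work recovers latent preferences by different means. Liang (2019) recovers the number of preferences behind noisy choices, Kops et al.\ (2026) identify types from aggregate choice shares, and Vandermeulen and Scott (2019) identify general mixtures from grouped samples. None of these studies the co-typing kernel, for which Seror's theorem is the only recovery result we know. That some method can separate distinct types in long panels is unsurprising. Our contribution is to show that this kernel does so with $N$ fixed. The proofs borrow an averaging device from Hoeffding (1963), a symmetry of random greedy independent sets from Veldt (2022), who builds on Ailon, Charikar and Newman (2008), and the style of $k$-means analysis in Lei and Rinaldo (2015).

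\section{Set-up and Definitions}

There are $M\ge2$ goods. Income is normalised to one, so a budget is a vector $p\in\R^M_{++}$. There are $K\ge2$ types. Type $k$ has a continuous, locally non-satiated utility, and $d_k$ is a Borel selection from its demand correspondence. Thus $p\cdot d_k(p)=1$. An \emph{observation} of type $k$ is $o_k(p)=(p,d_k(p))$. The agents $\I=\{1,\dots,n\}$ have a fixed, unobserved type map $\tau$. Write $\I_k=\tau^{-1}(k)$ and $n_k=|\I_k|$.

\begin{assumption}[Panel]\label{a:panel}
There is a fixed $w>0$ with $n_k\ge wn$ for all $k$. Each agent $i$ chooses according to $d_{\tau(i)}$ at $m$ budgets. All $nm$ budgets are independent with law $P$.
\end{assumption}

Let $Q_k$ be the law of $o_k(p)$ under $P$, and let
\[
a_{k\ell}=P\{p:d_k(p)=d_\ell(p)\}
\]
be the probability that types $k$ and $\ell$ choose alike.

\begin{assumption}[Distinct demands]\label{a:distinct}
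$P$ has a Lebesgue density, and $a_{k\ell}<1$ for all $k\ne\ell$.
\end{assumption}

The second requirement is unavoidable, since types with $a_{k\ell}=1$ generate identically distributed data.

\subsection*{Revealed Preference Conditions}

\begin{definition}[GARP]
A finite set of observations satisfies GARP if it contains no cycle $(p^1,q^1),\dots,(p^J,q^J)$ such that $p^j\cdot q^{j+1}\le1$ for all $j$, with at least one strict inequality, where $q^{J+1}=q^1$.
\end{definition}

Observations of a single type always satisfy GARP.

\begin{definition}[Conflict]
Observations $(p,q)$ and $(p',q')$ conflict if $p\cdot q'\le1$ and $p'\cdot q\le1$, with at least one strict inequality. They conflict strictly if both inequalities are strict.
\end{definition}

When $M=2$, a finite set of observations satisfies GARP if and only if no two of them conflict (Banerjee and Murphy, 2006).

\section{Monte Carlo Subsampling}

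\subsection{Construction}

We use the construction of Seror (2026). Fix $N$ with $1\le N\le m$. In a \emph{draw}, $N$ of each agent's observations are sampled uniformly with replacement, independently across agents. A rule then partitions $\I$ using these samples and its own independent randomness. Let $\delta_{ij}$ indicate that $i$ and $j$ share a block. The \emph{similarity matrix} $G$ is the average of $(\delta_{ij})$ over $T$ draws, which are independent given the panel. It is positive semi-definite, being an average of Gram matrices.

The \emph{tie pattern} of a sample is the partition of $\{1,\dots,N\}$ that records which sampled indices coincide. Let $R$ be its number of classes. Averaged over the panel, the sample of a type-$k$ agent is obtained by drawing a tie pattern and filling its classes with independent observations from $Q_k$. Samples of different agents are independent. All our results also hold for sampling without replacement, where $R=N$.

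\subsection{Partition rules}

In a given draw, a set of agents is \emph{consistent} if their pooled samples satisfy GARP. Two agents \emph{conflict} if a sampled observation of one conflicts with a sampled observation of the other. The first two rules below are Seror's.

\paragraph{Sequential rule.} Agents arrive in uniformly random order. Each joins the oldest block that remains consistent when the agent is added, and opens a new block if there is none.

\paragraph{Houtman--Maks rule.} A largest consistent set of agents is removed as a block, following Houtman and Maks (1985), and this is repeated on the remaining agents. Ties are broken lexicographically by a uniformly random priority order.

\paragraph{Screened rule.} In a first stage, agents arrive in uniformly random order. Each joins the oldest block that contains no agent in conflict with it, and opens a new block if there is none. In a second stage, every block that is not consistent is split by the Houtman--Maks rule.

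\medskip
The screened rule returns GARP-consistent blocks, so it belongs to the class of rules in Seror's theorem. When $M=2$ its second stage does nothing, and it is the sequential rule. All three rules are \emph{anonymous}: relabelling the agents relabels the random partition in the same way, in distribution.

\subsection{Concentration of the similarity matrix}

Take $n\ge2/w$. For an anonymous rule, define the type-level kernel by
\[
S_{k\ell}=\E\,\delta_{ij}\qquad(i\in\I_k,\ j\in\I_\ell,\ i\ne j),
\]
where the expectation covers both the panel and the draw. Put $\Pi^\star_{ij}=S_{\tau(i)\tau(j)}$ for all $i,j$. The matrix $S$ depends on $m$ and on the type counts. Our bounds are uniform in these, so $S$ need not converge. Set
\[
r=\bigl(\lfloor m/N\rfloor^{-1}+T^{-1}\bigr)^{-1}\ \ge\ \frac{\min(m,T)}{3N}.
\]

\begin{proposition}[Oracle approximation]\label{p:conc}
Under Assumption~\ref{a:panel}, for every anonymous rule, all $i\ne j$ and all $\lambda\in\R$,
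\[
\E\exp\{\lambda(G_{ij}-\Pi^\star_{ij})\}\le\exp\{\lambda^2/(8r)\}.
\]
Hence $\E(G_{ij}-\Pi^\star_{ij})^2\le1/(4r)$ and $\Pr(|G_{ij}-\Pi^\star_{ij}|>t)\le2e^{-2rt^2}$ for $t>0$.
\end{proposition}

\begin{proof}
Let $D$ be the panel and $\pi_{ij}=\E[\delta_{ij}\mid D]$. By Hoeffding's lemma, a centred average of $b$ independent $[0,1]$-valued variables has moment generating function at most $e^{\lambda^2/(8b)}$. Given $D$, this applies to $G_{ij}-\pi_{ij}$ with $b=T$.

Now let $b=\lfloor m/N\rfloor$, and construct $b$ auxiliary draws as follows. Shuffle each agent's observations uniformly, and cut from the shuffled list $b$ disjoint strings of length $N$. In auxiliary draw $h$, give each agent a fresh tie pattern and fill its classes with successive entries of that agent's $h$-th string. Apply the rule with fresh randomness to obtain $\delta^h_{ij}$.

Given $D$, each auxiliary draw has the law of an ordinary draw. Hence $\pi_{ij}=\E[b^{-1}\sum_h\delta^h_{ij}\mid D]$. Unconditionally, the auxiliary draws are independent, because they use disjoint observations. Jensen's inequality and Hoeffding's lemma give $\E e^{\lambda(\pi_{ij}-\Pi^\star_{ij})}\le e^{\lambda^2/(8b)}$. Multiplying the two bounds proves the first claim. The others follow by expanding at $\lambda=0$ and by Chernoff's bound.
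\end{proof}

\section{Calibration and Identification}

\subsection{Conflicts and agreement}

Distinct choices at one budget produce conflicts at nearby budgets. The following lemma is in the spirit of Mas-Colell (1978), but requires no regularity of demand.

\begin{lemma}[Local conflicts]\label{l:conflict}
Let $P$ have a density and let $V$ be a Borel set of budgets. For $P$-almost every $p\in V$ with $d_\ell(p)\ne d_k(p)$,
\[
P\{p'\in V: o_k(p')\text{ conflicts strictly with }o_\ell(p)\}>0.
\]
\end{lemma}

\begin{proof}
After removing a $P$-null set, the density is positive on $V$. Almost every $p\in V$ is a Lebesgue density point of $V$ and a point of approximate continuity of the measurable map $d_k$. Fix such a $p$, with $x=d_k(p)\ne q=d_\ell(p)$. Put
\[
v=\frac{x-q}{\|x-q\|},\qquad h=v-\tfrac12\bigl(v\cdot(x+q)\bigr)p.
\]
Since $p\cdot x=p\cdot q=1$, we have $h\cdot x=-h\cdot q=\|x-q\|/2$. Any budget $p'=p+th'$ with $t>0$ satisfies
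\begin{equation}\label{e:local}
p'\cdot q=1+t\,h'\cdot q,\qquad p\cdot d_k(p')=1-t\,h'\cdot d_k(p').
\end{equation}
Both quantities are below one when $h'$ is near $h$ and $d_k(p')$ is near $x$. The first requirement holds on an open cone with vertex $p$. The set of $p'\in V$ meeting the second has Lebesgue density one at $p$. The intersection has positive Lebesgue measure, and hence positive probability.
\end{proof}

The primitive counterpart of the type-level kernel is the \emph{agreement matrix}
\[
A_N=(a_{k\ell}^N)_{k,\ell=1}^K.
\]

\begin{proposition}[Agreement matrix]\label{p:agree}
$A_N$ is positive semi-definite, and $A_Nz=0$ if and only if $\sum_kz_kQ_k^{\otimes N}=0$. Under Assumption~\ref{a:distinct}, $A_N$ is nonsingular whenever $K<2^{N+1}$.
\end{proposition}

\begin{proof}
Draw $N$ independent budgets, and group together the types that choose alike at all of them. Then
\begin{equation}\label{e:groups}
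z^\top A_Nz=\E\sum_{\text{groups }C}\Bigl(\sum_{k\in C}z_k\Bigr)^2.
\end{equation}
This is non-negative. It vanishes exactly when $z$ almost surely sums to zero on every group, which is the statement $\sum_kz_kQ_k^{\otimes N}=0$.

For the last claim we use a standard halving argument; compare the bound on null designs of Frankl and Pach (1983). Let $z\ne0$, and let $C_0$ be its support. If $|C_j|\ge2$, some grouping that a single budget induces with positive probability splits $C_j$. Let $C_{j+1}$ be a smallest nonempty part, so that $|C_{j+1}|\le|C_j|/2$. A singleton is reached within $N$ steps. With positive probability, therefore, some group meets $C_0$ in exactly one type, and \eqref{e:groups} is positive.
\end{proof}

If demands differ almost everywhere, then $A_N=\Id$ for every $K$ and $N$.

\subsection{Finite-$N$ identification}

Let $H=\Id-n^{-1}\mathbf1\mathbf1^\top$. Let $\widehat U$ contain $K-1$ leading orthonormal eigenvectors of $HGH$, and let $\widehat\Lambda$ be the diagonal matrix of their eigenvalues. \emph{Unweighted} spectral clustering, which Seror uses, minimises the $k$-means objective with $K$ centres over the rows of $\widehat U$. \emph{Weighted} spectral clustering uses the rows of $\widehat U\widehat\Lambda$. Write $\err$ for the share of misclassified agents, minimised over relabellings of the clusters.

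For $\gamma>0$, consider the conditions
\begin{align}
z^\top Sz&\ge\gamma\|z\|^2&&\text{whenever }\mathbf1^\top z=0,\tag{CRC}\label{e:crc}\\
S_{kk}+S_{\ell\ell}-2S_{k\ell}&\ge\gamma&&\text{whenever }k\ne\ell.\tag{SEP}\label{e:sep}
\end{align}
The first is Seror's contrast-rank condition with an explicit constant. The second is weaker, as it involves only contrasts between two types. The recovery guarantee we seek is
\begin{equation}
\E\,\err\le3e^{-c\min(m,T)},\qquad \Pr(\err>0)\le3n\,e^{-c\min(m,T)}.\tag{REC}\label{e:rec}
\end{equation}

\begin{proposition}[Separation suffices]\label{p:reduce}
Let Assumption~\ref{a:panel} hold and let the rule be anonymous. There is $c>0$, depending only on $(\gamma,w,N)$, such that the following holds for all $n$ above a threshold depending only on $(\gamma,w)$. Under \eqref{e:sep}, weighted spectral clustering satisfies \eqref{e:rec}. Under \eqref{e:crc}, both versions do.
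\end{proposition}

\begin{theorem}[Finite-type recovery from primitives]\label{thm:main}
Fix $M\ge2$ and $N\ge1$, let Assumptions~\ref{a:panel} and~\ref{a:distinct} hold, and use the screened rule. There are $\gamma,c>0$ and $n_0$, depending only on $(P,d_1,\dots,d_K,w,N)$, such that the following hold for all $n\ge n_0$, $m\ge N$ and $T\ge1$.
\begin{enumerate}
\item \emph{(Separation.)} $S$ satisfies \eqref{e:sep}.
\item \emph{(Contrast rank.)} If $A_N$ is nonsingular, then $S\succeq\gamma\,\Id$, so \eqref{e:crc} holds. This is the case if $K<2^{N+1}$, or if $a_{k\ell}=0$ for all $k\ne\ell$.
\item \emph{(Clustering.)} Weighted spectral clustering satisfies \eqref{e:rec}. In particular, if $\min(m,T)\ge(2/c)\log n$, every agent is classified correctly with probability at least $1-3/n$. If $A_N$ is nonsingular, the same holds for unweighted spectral clustering.
\end{enumerate}
All three conclusions remain true if the second stage of the rule is omitted.
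\end{theorem}

Appendix~\ref{app:proofs} proves Proposition~\ref{p:reduce} and Theorem~\ref{thm:main}. The idea is to follow the first block. With probability bounded away from zero, the first $L$ arrivals all have type $k$. For large $L$ they shut out all but a small fraction of the agents whose samples depart from $d_k$. The few who are not shut out may enter and exclude agents whose samples do agree with $d_k$. But conflict is symmetric and the order is random, so on average they exclude no more agents than their own number. The composition of the first block therefore approximates the probabilities of agreement with type $k$. All other blocks and orders add positive semi-definite terms to the kernel, and cannot cancel this signal.

The last sentence of the theorem gives a polynomial-time way to compute a kernel with the same guarantees. Its blocks are free of conflicts, though they may contain longer cycles when $M\ge3$.

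\subsection{The Houtman--Maks and sequential rules}

Part of the next theorem uses a stronger form of Assumption~\ref{a:distinct}. It holds for distinct Cobb--Douglas or CES demands with prices uniform on a box, and it allows demands to cross.

\begin{assumption}[Analytic demands]\label{a:analytic}
$P$ is supported on a compact box $\Omega\subset\R^M_{++}$, on which it has a density bounded above and away from zero. The demands are pairwise distinct real-analytic maps on a connected open neighbourhood of $\Omega$.
\end{assumption}

\begin{theorem}[Recovery under Seror's rules]\label{thm:rules}
Fix $M\ge2$ and let Assumption~\ref{a:panel} hold. The constants $\gamma,c>0$ below depend only on $(P,d_1,\dots,d_K,w,N)$.
\begin{enumerate}
\item \emph{(Two observations.)} Suppose that $P$ has a density, $a_{k\ell}=0$ for all $k\ne\ell$, and $N\ge2$. Under the Houtman--Maks rule, $S\to\Id$ as $n\to\infty$. Both versions of spectral clustering satisfy $\E\,\err\to0$, and satisfy \eqref{e:rec} for large $n$. These statements are uniform in $m\ge N$ and $T\ge1$, and include $m=N=2$ with $T=1$.
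\item \emph{(Analytic demands.)} Under Assumption~\ref{a:analytic} there is an integer $N_0$, depending only on $P$ and the demands, with the following property. Fix $N\ge N_0$, and suppose that sampling is without replacement or that $m^{N-N_0+1}/n\to\infty$. Then, for large $n$, the sequential rule has $S\succeq\gamma\,\Id$ and both versions of spectral clustering satisfy \eqref{e:rec}. Moreover, the Houtman--Maks partition of a single draw equals $\{\I_1,\dots,\I_K\}$ with probability tending to one.
\item \emph{(Finitely many budgets.)} Suppose that $P$ has finite support, and that the pooled choices of any two distinct types on this support violate GARP. For any fixed $N\ge1$ and large $n$, the sequential rule satisfies \eqref{e:sep}, and weighted spectral clustering satisfies \eqref{e:rec}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. With $m=N=N_0$ and no replacement, a draw is the whole panel. Item~(ii) then gives exact recovery from a number of observations per agent that does not grow with $n$.

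\subsection{Discussion}

\paragraph{What cannot be improved.}
Suppose here that types are drawn independently, with fixed probabilities $\mu_k\ge w$. Seror states the contrast-rank condition for the matrix
\[
\bar S_{k\ell}=\E[\delta_{12}\mid\tau(1)=k,\ \tau(2)=\ell].
\]
All realised shares exceed $w/2$ except with probability exponentially small in $n$. On that event our theorems apply conditionally on $\tau$.

\begin{proposition}[Sharpness]\label{p:sharp}
Let types be drawn in this way, let choices be generated as in Assumption~\ref{a:panel}, and let Assumption~\ref{a:distinct} hold.
\begin{enumerate}
\item If $A_N$ is singular, no rule makes $\bar S$ positive definite on contrasts. If $A_N$ is nonsingular, the screened rule does so for all large $n$.
\item Let $a=\max_{k\ne\ell}a_{k\ell}$. Every estimator of the types from the full panel satisfies
\[
\E\,\err\ge\frac w2a^m-\frac{\log K!}{n},\qquad \Pr(\err=0)\le K!\,e^{-wna^m}.
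\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $A_Nz=0$ with $z\ne0$. Then $\sum_kz_kQ_k^{\otimes N}=0$, and taking total mass gives $\mathbf1^\top z=0$. Tie patterns do not depend on types, so the laws of agent~1's sample obey the same linear relation. All other inputs to the rule are independent of agent~1. Hence $z^\top\bar S=0$.

Conversely, let $\mathcal E$ be the event that all shares exceed $w/2$. Anonymity gives
\[
\mu_k\mu_\ell\bar S_{k\ell}=\E\Bigl[\frac{n_k(n_\ell-\mathbf1\{k=\ell\})}{n(n-1)}\,S_{k\ell}\,\mathbf1_{\mathcal E}\Bigr]+o(1).
\]
By the law of large numbers, $\bar S=\E[S\mathbf1_{\mathcal E}]+o(1)$. Now apply Theorem~\ref{thm:main}(ii).

(ii) Let $b_i$ be one minus the largest posterior type probability of agent $i$. Two types with $a_{k\ell}=a$ have panel laws that coincide on a set of mass $a^m$, so $\E b_i\ge wa^m$. The $b_i$ are independent, and the types are independent given the panel. For $s\in[0,1]$, the number $Z$ of errors of any labelled estimator therefore satisfies
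\[
\E s^Z\le\E\prod_i\{1-(1-s)b_i\}\le e^{-(1-s)wna^m}.
\]
Summing over relabellings gives $\E s^{n\,\err}\le K!\,e^{-(1-s)wna^m}$. Take $s=0$ for the second bound. Take $s=1/e$ and use Jensen's inequality for the first.
\end{proof}

When $a>0$, exact recovery thus requires $m\ge\log n/\log(1/a)-O(1)$, which matches the order in Theorem~\ref{thm:main}. Appendix~\ref{app:example} constructs $2^{N+1}$ types with $a>0$ and $A_N$ singular. For these types the contrast-rank condition fails under every rule, yet Theorem~\ref{thm:main} recovers all of them. The condition characterises the rank of the oracle, as Seror proves, but it is not necessary for recovery.

\paragraph{An unknown number of types.}
Put $t=\sqrt{2\log n/r}$, and link $i$ with $j$ if $\max_{h\ne i,j}|G_{ih}-G_{jh}|\le2t$. By Proposition~\ref{p:conc}, all off-diagonal errors are at most $t$ with probability at least $1-n^{-2}$. On that event, agents of the same type are linked. Under \eqref{e:sep}, one of $S_{kk}-S_{k\ell}$ and $S_{\ell\ell}-S_{k\ell}$ is at least $\gamma/2$. Agents of different types are therefore not linked if $r>128\gamma^{-2}\log n$. The links then recover both $K$ and the partition, with no tuning constant.

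\paragraph{Scope of the results.}
We do not know whether Theorem~\ref{thm:main} holds for the unmodified sequential rule when $M\ge3$. One agent of another type can then make two agents of the same type incompatible through a longer cycle, and our counting argument breaks down. The constants $\gamma$ and $c$ come from rare arrival orders and may be very small. The results assume exact optimisation and budgets that are independent across agents, so they do not cover noisy choices or panels with common prices.

\section{Conclusion}

With finitely many optimising types of positive share, and budgets drawn independently from a density, distinct demands are enough for the screened kernel to recover the type partition. One sampled choice per agent suffices, given logarithmically many observations and draws. The oracle approximation follows from the sampling scheme, and the contrast-rank condition reduces to a property of the agreement matrix that recovery does not need. The main remaining question is whether the sequential rule has the same guarantee with three or more goods.

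\begin{thebibliography}{99}
\bibitem{acn} Ailon, N., M. Charikar and A. Newman (2008). Aggregating inconsistent information: ranking and clustering. \emph{Journal of the ACM} 55(5).
\bibitem{bm} Banerjee, S. and J. H. Murphy (2006). A simplified test for preference rationality of two-commodity choice. \emph{Experimental Economics} 9, 67--75.
\bibitem{cf} Castillo, M. and M. Freer (2018). Revealed differences. \emph{Journal of Economic Behavior and Organization} 145, 202--217.
\bibitem{cp} Crawford, I. and K. Pendakur (2013). How many types are there? \emph{Economic Journal} 123, 77--95.
\bibitem{fp} Frankl, P. and J. Pach (1983). On the number of sets in a null $t$-design. \emph{European Journal of Combinatorics} 4, 21--23.
\bibitem{h} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\bibitem{hm} Houtman, M. and J. Maks (1985). Determining all maximal data subsets consistent with revealed preference. \emph{Kwantitatieve Methoden} 19, 89--104.
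\bibitem{kmmp} Kops, C., P. Manzini, M. Mariotti and I. Pasichnichenko (2026). Identifying behavioral types. arXiv:2602.10756.
\bibitem{lr} Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics} 43, 215--237.
\bibitem{l} Liang, A. (2019). Inference of preference heterogeneity from choice data. \emph{Journal of Economic Theory} 179, 275--311.
\bibitem{mc} Mas-Colell, A. (1978). On revealed preference analysis. \emph{Review of Economic Studies} 45, 121--131.
\bibitem{s} Seror, A. (2026). Measuring hidden consumer heterogeneity with revealed preferences. arXiv:2501.13721, version of June 2026 (first posted January 2025).
\bibitem{vs} Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47, 2704--2733.
\bibitem{v} Veldt, N. (2022). Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv:2209.04673.
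\end{thebibliography}

\appendix

\section{A two-good illustration}\label{app:example}

We construct $2^{N+1}$ types that satisfy Assumption~\ref{a:distinct} and have $A_N$ singular. Let $P$ have a positive density on $\R^2_{++}$, and let $u(q)=\sqrt{q_1}+\sqrt{q_2}$, with demand $d$. Take nonzero smooth functions $b_0,\dots,b_N$ supported in disjoint closed discs $D_0,\dots,D_N\subset\R^2_{++}$. For $\sigma\in\{0,1\}^{N+1}$, put
\[
u_\sigma=u+\varepsilon\sum_{j=0}^N\sigma_jb_j.
\]
For small $\varepsilon>0$ these utilities are strictly increasing and strictly concave. Their demands $d_\sigma$ are interior, continuous and determined by the first-order condition. Let $d^{j}$ be the demand of $u+\varepsilon b_j$.

\paragraph{Each choice depends on at most one coordinate of $\sigma$.}
If $d(p)$ lies in no disc, it satisfies the first-order condition of every type, so $d_\sigma(p)=d(p)$. In particular, all $a_{k\ell}$ are positive. Suppose that $d(p)\in D_j$. Then $d^j(p)\in D_j$, since otherwise $d^j(p)$ would satisfy the first-order condition for $u$ and equal $d(p)$. The other perturbations have zero gradient on $D_j$. Hence $d_\sigma(p)=d^j(p)$ if $\sigma_j=1$, and $d_\sigma(p)=d(p)$ if $\sigma_j=0$.

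\paragraph{The types are distinct.}
Every interior bundle equals $d(p)$ for some $p$. If $d^j=d$ everywhere, then $\nabla b_j$ is everywhere parallel to $\nabla u$. So $b_j$ is constant on indifference curves of $u$. These curves leave $D_j$, which forces $b_j=0$, a contradiction. By continuity, $d^j\ne d$ on an open set, and types with different $\sigma_j$ differ there.

\paragraph{The agreement matrix is singular.}
Given any $N$ budgets, some coordinate of $\sigma$ affects none of the choices. Flipping that coordinate preserves each group in \eqref{e:groups} and reverses the sign of $z_\sigma=(-1)^{\sum_j\sigma_j}$. Thus $z^\top A_Nz=0$.

\section{Proofs}\label{app:proofs}

\subsection*{Proof of the clustering proposition}

Define the row errors and their quadratic mean by
\[
\eta_i^2=\frac1n\sum_j(G_{ij}-\Pi^\star_{ij})^2,\qquad \bar\eta^2=\frac1n\sum_i\eta_i^2.
\]

\begin{lemma}[Row-wise recovery]\label{l:cluster}
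Let $n_k\ge wn$ for all $k$. There is $\varepsilon=\varepsilon(\gamma,w)>0$ with the following property. If \eqref{e:sep} holds and $\bar\eta\le\varepsilon$, then, after one relabelling, weighted spectral clustering classifies correctly every agent with $\eta_i\le\varepsilon$. Under \eqref{e:crc}, so does unweighted spectral clustering.
\end{lemma}

\begin{proof}
\emph{Step 1: the weighted embedding.} Put $Y=HGH$ and $Y^\star=H\Pi^\star H$, and use subscripts for rows. Then
\[
\|Y-Y^\star\|_{\rm op}\le n\bar\eta,\qquad \|Y_i-Y^\star_i\|\le\sqrt n\,(\eta_i+\bar\eta).
\]
Let $x_i=n^{-1/2}Y_i\widehat U$, which is row $i$ of $n^{-1/2}\widehat U\widehat\Lambda$. Let $c_k=n^{-1/2}Y^\star_i\widehat U$ for any $i\in\I_k$. Then $\|x_i-c_{\tau(i)}\|\le\eta_i+\bar\eta$.

The matrix $Y$ is positive semi-definite and $Y^\star$ has rank at most $K-1$. Weyl's inequality therefore bounds the $K$-th eigenvalue of $Y$ by $n\bar\eta$. It follows that $Y^\star(\Id-\widehat U\widehat U^\top)$ has operator norm at most $2n\bar\eta$. Each row of this matrix is repeated at least $wn$ times, so each has norm at most $2\bar\eta\sqrt{n/w}$.

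Let $i\in\I_k$ and $j\in\I_\ell$ with $k\ne\ell$. The vector $Y^\star_i-Y^\star_j$ is constant on each type, and its values on $\I_k$ and $\I_\ell$ differ by $S_{kk}+S_{\ell\ell}-2S_{k\ell}\ge\gamma$. Its norm is thus at least $\gamma\sqrt{wn}/2$. If $\bar\eta\le\gamma w/16$, we obtain
\[
\|c_k-c_\ell\|\ge\frac{\gamma\sqrt w}{2}-\frac{4\bar\eta}{\sqrt w}\ge\frac{\gamma\sqrt w}{4}=:\Delta.
\]

\emph{Step 2: the unweighted embedding.} Assume \eqref{e:crc}, which implies \eqref{e:sep}. Let $v\in\R^n$ be constant on types and sum to zero, and put $z_k=\sum_{i\in\I_k}v_i$. Then
\[
v^\top Y^\star v=z^\top Sz\ge\gamma\|z\|^2\ge\gamma wn\|v\|^2.
\]
Such vectors form a space of dimension $K-1$. By Weyl's inequality, the diagonal entries of $\widehat\Lambda$ lie in $[\gamma wn/2,\,n]$. Multiplication by $n\widehat\Lambda^{-1}$ sends $x_i$ to row $i$ of $\sqrt n\,\widehat U$, and stretches distances by a factor between $1$ and $2/(\gamma w)$.

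In either embedding we now have $\Delta$-separated points $c_k$ with $\|x_i-c_{\tau(i)}\|\le\kappa(\eta_i+\bar\eta)$, where $\kappa=\max\{1,2/(\gamma w)\}$.

\emph{Step 3: $k$-means.} We have $\sum_i\|x_i-c_{\tau(i)}\|^2\le4\kappa^2n\bar\eta^2$, and the optimal objective is no larger. Let $\rho_k$ be the distance from $c_k$ to the nearest fitted centre. Apply the triangle inequality through $x_i$, square, and sum over $i\in\I_k$. This gives $wn\rho_k^2\le16\kappa^2n\bar\eta^2$.

Choose $\varepsilon\le\gamma w/16$ with $4\kappa\varepsilon/\sqrt w<\Delta/4$. Each $c_k$ then has its own fitted centre at distance less than $\Delta/4$, and this accounts for all $K$ centres. If $\eta_i\le\varepsilon$, then $\|x_i-c_{\tau(i)}\|<\Delta/4$. So $x_i$ is closer than $\Delta/2$ to the fitted centre of its type, and farther than $\Delta/2$ from all the others.
\end{proof}

The lemma gives the deterministic bound
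\begin{equation}\label{e:det}
\err\le\bar\eta^2/\varepsilon^2.
\end{equation}
Its proof applies to any symmetric $S$. Seror's oracle assumption implies $\bar\eta=o_p(1)$, so \eqref{e:det} contains the clustering conclusion of Seror's theorem, and extends it to \eqref{e:sep} for the weighted embedding.

\begin{proof}[Proof of Proposition~\ref{p:reduce}]
Let $X=G_{ij}-\Pi^\star_{ij}$ with $i\ne j$, and let $g$ be an independent standard normal variable. By Proposition~\ref{p:conc},
\[
\E e^{rX^2}=\E e^{\sqrt{2r}\,gX}\le\E e^{g^2/4}=\sqrt2.
\]
By convexity, the same bound holds with $X^2$ replaced by any average of squared off-diagonal errors. Each of $\eta_i^2$ and $\bar\eta^2$ is at most such an average plus $1/n$. For $n\ge2/\varepsilon^2$, Markov's inequality bounds both $\Pr(\eta_i>\varepsilon)$ and $\Pr(\bar\eta>\varepsilon)$ by $\sqrt2e^{-r\varepsilon^2/2}$. Lemma~\ref{l:cluster} gives $\E\,\err\le3e^{-r\varepsilon^2/2}$. Finally, $\Pr(\err>0)\le n\,\E\,\err$. Take $c=\varepsilon^2/(6N)$.
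\end{proof}

\subsection*{Proof of the finite-type recovery theorem}

For $B\subseteq\I$, let $f(B)\in[0,1]^K$ have coordinates $f_k(B)=|B\cap\I_k|/n_k$. Counting ordered pairs of agents that share a block gives, for every anonymous rule,
\begin{equation}\label{e:gram}
\E\sum_{\text{blocks }B}f(B)f(B)^\top=S+\operatorname{diag}\Bigl(\frac{1-S_{kk}}{n_k}\Bigr).
\end{equation}
The diagonal term has norm at most $1/(wn)$.

For an integer $L$, let $\mathcal E_k$ be the event that the first $L$ arrivals have type $k$. These events are disjoint and independent of the samples, and $\Pr(\mathcal E_k)\ge(w/2)^L$ when $n\ge2L/w$. For an observation $o$, write
\[
\chi_k(o)=P\{p:o_k(p)\text{ conflicts strictly with }o\}.
\]

The next lemma is a form of the symmetry argument in Veldt (2022).

\begin{lemma}[Random greedy selection]\label{l:greedy}
Let the vertex set of a finite graph be the disjoint union of $F$ and $W$, with no edge inside $F$. Visit the vertices in uniformly random order, and keep each vertex that has no kept neighbour. The expected number of vertices of $F$ that are not kept is at most $|W|$.
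\end{lemma}

\begin{proof}
Call a vertex live if it is neither kept nor adjacent to a kept vertex. Given the vertices kept so far, the next one is uniform among the live vertices, and it eliminates its live neighbours. Suppose there are $v$ live vertices, with $e$ edges joining live vertices of $F$ to live vertices of $W$. In the next step, the expected number of vertices of $F$ eliminated is $e/v$. The expected number of vertices of $W$ eliminated by a vertex of $F$ is also $e/v$. Sum over steps, and note that no vertex is eliminated twice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the first arrivals.} Define
\[
\varepsilon_L=N\max_{k,\ell}\int_{\{d_\ell\ne d_k\}}\bigl(1-\chi_k(o_\ell(p))\bigr)^L\,dP(p).
\]
By Lemma~\ref{l:conflict} and dominated convergence, $\varepsilon_L\to0$ as $L\to\infty$.

Fix $k$, condition on $\mathcal E_k$, and call the first $L$ arrivals seeds. Let $F$ be the set of agents, of any type, all of whose sampled observations have the form $o_k(p)$. This set is consistent and contains $\I_k$. Let $W$ be the set of agents outside $F$ who conflict with no seed. The first sampled observations of the seeds are independent draws from $Q_k$, and are independent of the other agents' samples. A union bound over agents and their $N$ sampled observations gives
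\[
\E[\,|W|\mid\mathcal E_k]\le\varepsilon_Ln.
\]

\emph{Step 2: the first block.} Let $B_0$ be the first block of the first stage. It contains the seeds and lies in $F\cup W$. Given all samples and the identities of the seeds, the other agents arrive in uniform order. The rest of $B_0$ is therefore selected as in Lemma~\ref{l:greedy}, from the conflict graph on $F\cup W$ with the seeds removed. Thus $\E[\,|F\setminus B_0|\mid\mathcal E_k]\le\varepsilon_Ln$.

After the second stage, one of the blocks is a largest consistent subset $B$ of $B_0$. Since $B_0\cap F$ is consistent, $|B_0\setminus B|\le|W|$. If the second stage is omitted, take $B=B_0$. In both cases $|B\triangle F|\le|F\setminus B_0|+2|W|$, and so
\begin{equation}\label{e:block}
\E[\,|B\triangle F|\mid\mathcal E_k]\le3\varepsilon_Ln.
\end{equation}

\emph{Step 3: its composition.} An agent of type $\ell$ belongs to $F$ with probability $\E a_{k\ell}^R$. Hence $\E[f(F)\mid\mathcal E_k]$ is row $k$ of $\bar A=\sum_{j=1}^N\Pr(R=j)A_j$. Every $A_j$ is positive semi-definite, and $\Pr(R=N)\ge\theta:=N!/N^N$ for all $m\ge N$. For a unit vector $z$, therefore,
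\[
\|\bar Az\|\ge z^\top\bar Az\ge\theta\,z^\top A_Nz.
\]
Also $|z\cdot f(B)-z\cdot f(F)|\le|B\triangle F|/(wn)$. By \eqref{e:block}, $\E[z\cdot f(B)\mid\mathcal E_k]$ is within $3\varepsilon_L/w$ of $(\bar Az)_k$. Jensen's inequality and $(x+y)^2\ge x^2/2-y^2$ yield
\[
\E\bigl[(z\cdot f(B))^2\mid\mathcal E_k\bigr]\ge\tfrac12(\bar Az)_k^2-9\varepsilon_L^2/w^2.
\]

\emph{Step 4: the kernel.} In \eqref{e:gram}, retain only the block $B$ on each event $\mathcal E_k$. For every unit vector $z$, every $L$ and every $n\ge2L/w$, we obtain
\begin{equation}\label{e:master}
z^\top Sz\ge\Bigl(\frac w2\Bigr)^L\Bigl\{\frac{\theta^2}{2}(z^\top A_Nz)^2-\frac{9K\varepsilon_L^2}{w^2}\Bigr\}-\frac1{wn}.
\end{equation}
Consider any set of unit vectors on which $z^\top A_Nz$ is bounded away from zero. Choosing first $L$ and then $n_0$ large makes the right side of \eqref{e:master} at least a positive constant on that set, uniformly in $m$ and $\tau$.

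The unit contrast between types $k$ and $\ell$ has $z^\top A_Nz=1-a_{k\ell}^N>0$, which proves~(i). If $A_N$ is nonsingular, we may use the whole unit sphere. With Proposition~\ref{p:agree}, this proves~(ii). Item~(iii) follows from Proposition~\ref{p:reduce}.
\end{proof}

\subsection*{Proofs for the Houtman--Maks and sequential rules}

\begin{proof}[Proof of Theorem~\ref{thm:rules}(i)]
We prove the following claim, uniformly in $m$ and $\tau$.
\begin{quote}
$(\ast)$ For every $\varepsilon>0$, with probability tending to one, the first $K$ Houtman--Maks blocks can be matched to the $K$ types so that each block differs from its type in at most $\varepsilon n$ agents.
\end{quote}
By \eqref{e:gram}, the claim gives $S\to\Id$, and Proposition~\ref{p:reduce} then gives \eqref{e:rec}. Each off-diagonal $G_{ij}$ lies in $[0,1]$, so its variance is at most $\Pi^\star_{ij}(1-\Pi^\star_{ij})\to0$. Hence $\E\bar\eta^2\to0$, and \eqref{e:det} gives $\E\,\err\to0$.

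\emph{Step 1: passing to a limit.} It suffices to show that every sequence of triples $(n,m,\tau)$ with $n\to\infty$ has a subsequence along which $(\ast)$ holds. Choose a subsequence on which $n$ increases strictly, $n_k/n\to w_k$, and the law of the tie pattern converges. The law of a type-$k$ sample then converges in total variation to a limit $\nu_k$. The limiting tie pattern has $\Pr(R=1)\le1/2$, because $m^{1-N}\le1/2$.

Place one draw for each $n$ on a common probability space. Almost surely, the empirical distribution of the type-$k$ samples converges weakly to $\nu_k$ for every $k$. This follows from Hoeffding's inequality and the Borel--Cantelli lemma, applied to a countable convergence-determining family of bounded continuous functions. Fix an outcome with this property.

\emph{Step 2: limits of consistent sets.} Let $B_n$ be consistent sets along any subsequence. Consider the measure that puts mass $1/n_k$ on the sample of each agent in $B_n\cap\I_k$. These measures are dominated by a tight sequence. Along a further subsequence they converge weakly, for each $k$, to a measure $\sigma_k\le\nu_k$ of total mass $f_k=\lim f_k(B_n)$.

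Let $\sigma_k'$ be the sum of the $N$ one-observation marginals of $\sigma_k$. Since $\sigma'_k\le NQ_k$, it is the image under $o_k$ of a measure $g_k\,dP$. Put $U_k=\{g_k>0\}$ and $y_k=P(U_k)$.

The strictly conflicting pairs of observations form an open set, and $B_n$ contains no such pair. By the portmanteau theorem, this set is null for $\sigma'_k\otimes\sigma'_\ell$. If $P(U_k\cap U_\ell)>0$ for some $k\ne\ell$, then $a_{k\ell}=0$ and Lemma~\ref{l:conflict}, applied with $V=U_k\cap U_\ell$, would give it positive mass. So the sets $U_k$ are disjoint up to null sets. Moreover, $\sigma_k$ is carried by samples whose budgets all lie in $U_k$. We conclude that
\begin{equation}\label{e:convex}
\sum_ky_k\le1,\qquad f_k\le\E y_k^R\le\tfrac12(y_k+y_k^2).
\end{equation}

\emph{Step 3: largest sets.} Given any subsequence, pass to a further one on which Step~2 applies to each of the first $K$ blocks, treating missing blocks as empty. Suppose that the first $j$ blocks match $j$ distinct types up to $o(n)$ agents, where $0\le j<K$. Let $w^*$ be the largest $w_k$ among the other types. The unassigned agents of any one type form a consistent set. The limit $f$ of the next block therefore satisfies $\sum_kw_kf_k\ge w^*$, with $f_k=0$ for the types already matched. By \eqref{e:convex},
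\[
1\le\sum_kf_k\le\tfrac12\Bigl(1+\sum_ky_k^2\Bigr).
\]
This forces one $y_k$ to equal one and all the others to vanish. Then $f_k=1$ and $f_\ell=0$ for $\ell\ne k$, so the block matches a new type.

By induction, all $K$ blocks match. As the subsequence was arbitrary, the best matching has error $o(n)$ on the fixed outcome. This holds almost surely, which proves $(\ast)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}(ii)]
Below, $C$ denotes constants that depend only on $(P,d_1,\dots,d_K,w,N)$.

\emph{Step 1: small conflict probabilities are rare.} For $k\ne\ell$ and $p\in\Omega$, let
\[
s(p)=\min\{1,\ \|d_k(p)-d_\ell(p)\|,\ \operatorname{dist}(p,\partial\Omega)\}.
\]
Suppose $s(p)>0$. The vector $h$ in the proof of Lemma~\ref{l:conflict} is bounded uniformly on $\Omega$, and the demands are bounded and Lipschitz there. For a small constant $c_1>0$, take $t=c_1s(p)$ and $\|h'-h\|\le c_1s(p)$. Then $p'=p+th'\in\Omega$, $h'\cdot q<0$ and $h'\cdot d_k(p')>0$. By \eqref{e:local}, every budget in a ball of radius $c_1^2s(p)^2$ produces a strict conflict. Hence $\chi_k(o_\ell(p))\ge s(p)^{2M}/C$.

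The function $g=\|d_k-d_\ell\|^2$ is analytic and vanishes on no open set. By the Weierstrass preparation theorem, near each of its zeros and after a rotation, $g$ is a nonvanishing factor times a monic polynomial in one coordinate. A monic polynomial of degree $j$ has absolute value at most $t$ on a set of length at most $2jt^{1/j}$. Fubini's theorem and compactness bound $P(g\le t)$ by a constant times a positive power of $t$. In particular $a_{k\ell}=0$. Since also $P(\operatorname{dist}(p,\partial\Omega)\le t)\le Ct$, there is $\alpha>0$, depending only on $P$ and the demands, such that
\[
Q_\ell(\chi_k\le t)\le Ct^\alpha\qquad(t>0,\ k\ne\ell).
\]
Choose $N_0\ge2$ with $\beta:=\alpha N_0>1$.

Under sampling with replacement,
\[
\Pr(R<N_0)\le\binom m{N_0-1}\Bigl(\frac{N_0-1}m\Bigr)^N\le N^Nm^{-(N-N_0+1)}.
\]
Under either hypothesis on sampling, then, every agent has $R\ge N_0$ with probability tending to one. Condition on any sampled indices with this property. For a type $k$ and an agent $i\notin\I_k$, let $\xi_i$ be the largest value of $\chi_k$ on the sample of $i$. By independence, $\Pr(\xi_i\le t)\le Ct^\beta$. Integrating gives
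\begin{equation}\label{e:laplace}
\E e^{-y\xi_i}\le Cy^{-\beta}\qquad(y>0).
\end{equation}
Given the sample of $i$, the agents of type $k$ conflict with $i$ independently, each with probability at least $\xi_i$.

\emph{Step 2: the sequential rule.} Given $\mathcal E_k$, the number of type-$k$ agents who arrive before a given $i\notin\I_k$ is uniform on $\{L,\dots,n_k\}$. Let $n\ge2L/w$. By \eqref{e:laplace}, the expected number of agents outside $\I_k$ who conflict with no earlier agent of type $k$ is at most
\[
\frac n{n_k-L+1}\sum_{j\ge L}Cj^{-\beta}\le\frac{2C}w\sum_{j\ge L}j^{-\beta}.
\]
Fix $L$ so that this is at most $1/2$. If there is no such agent, induction along the arrival order shows that the first block admits exactly the agents of $\I_k$. For large $n$ and each $k$, the first block thus equals $\I_k$ with unconditional probability at least $\frac14(w/2)^L$. By \eqref{e:gram},
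\[
S\succeq\Bigl\{\tfrac14(w/2)^L-\frac1{wn}\Bigr\}\Id,
\]
and Proposition~\ref{p:reduce} applies.

\emph{Step 3: the Houtman--Maks rule.} For $i\notin\I_k$, let $Z_i$ count the agents of type $k$ who conflict with $i$. For $j\ge1$, the inequality $1-e^{-1/j}\ge1/(2j)$ and \eqref{e:laplace} give
\[
\Pr(Z_i\le j)\le e\,\E e^{-Z_i/j}\le e\,\E e^{-wn\xi_i/(2j)}\le C(j/n)^\beta.
\]
By Markov's inequality, the probability that more than $j/2$ agents outside $\I_k$ have $Z_i\le j$ is at most $C(j/n)^{\beta-1}$. Sum this over the types and over the powers of two $j\le2\varepsilon n$. Except with probability $C\varepsilon^{\beta-1}$, the following then holds for every $k$: each set $W\subseteq\I\setminus\I_k$ with $1\le|W|\le\varepsilon n$ contains an agent with $Z_i>|W|$. To see this, use the power of two with $|W|\le j<2|W|$.

Suppose that this event and the event in $(\ast)$ both occur. Take the first $K$ blocks in order. Suppose that the earlier blocks equal their types and that the current block $B$ is matched to $\I_k$. Put $W=B\setminus\I_k$, so that $|W|\le\varepsilon n$. All of $\I_k$ was available when $B$ was chosen. Hence $|B|\ge n_k$, that is, $|\I_k\setminus B|\le|W|$. Every type-$k$ agent in conflict with some $i\in W$ lies outside $B$, so $Z_i\le|W|$ for all $i\in W$. This forces $W=\emptyset$, and then $B=\I_k$.

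The partition is therefore exact with probability at least $1-C\varepsilon^{\beta-1}-o(1)$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}(iii)]
Let the support consist of $J$ budgets, each of probability at least $p_0>0$. Fix $k\ne\ell$ and take $n\ge2J/w$. With probability at least $(wp_0/2)^J$, the first $J$ arrivals have type $k$ and their first sampled observations cover all $J$ budgets. Repeating an observation cannot create a violation, so the first block $B$ then contains all of $\I_k$. Since the pooled choices of the two types violate GARP, some observation $o_\ell(p)$ with $p$ in the support is absent from $B$.

With probability tending to one, every budget in the support is the first sampled budget of at least $p_0n_\ell/2$ agents of type $\ell$. When both events occur, $f_k(B)-f_\ell(B)\ge p_0/2$. By \eqref{e:gram},
\[
S_{kk}+S_{\ell\ell}-2S_{k\ell}\ge\Bigl(\frac{wp_0}2\Bigr)^J\frac{p_0^2}4-o(1).
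\]
This gives \eqref{e:sep} for large $n$, and Proposition~\ref{p:reduce} gives \eqref{e:rec}.
\end{proof}

\end{document}
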